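# Beyond Composability: Tight Bounds for Cardinality Estimation under Adaptive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A typical deployment of cardinality sketches stores a short sketch for each of many sets and later estimates the sizes of their unions. Sketches of size $k$ can withstand about $k^2$ adaptive queries, and this is optimal for composable and for linear sketches. We determine what is possible when no structure is imposed.

In our model, a large collection of $m$ sets is compressed in an arbitrary way into $mk$ bits. A query names $d$ of the sets, lists further keys explicitly, and asks for the size of the union. The responder sees the entire query and has unlimited time and memory. For every fixed $d\ge2$ and sufficiently small constant relative error, we show that the number of adaptive queries that can be answered is
$$\tilde\Theta\big(k^{2d/(d-1)}\big).$$
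The attack is unconditional and succeeds on uniformly random sets that are fixed in advance. The matching sketch supports about $k^4$ queries for $d=2$ and $k^3$ for $d=3$. We deduce that answering adaptive union queries on $m$ sets takes $m^{3/2-\delta}$ bits at accuracy $2^{-O(1/\delta)}$, where $\tilde O(m)$ bits suffice without adaptivity. The exponent $3/2$ is optimal.

## 1 Introduction

Cardinality sketches (Flajolet and Martin, 1985; Cohen, 1997) let a system discard its raw data and still estimate distinct counts. The system keeps a few bits for each set, say the visitors of each page on each day. An analyst later asks how many distinct keys lie in a union of these sets, possibly together with a new list of keys. If the questions are fixed in advance, a sketch size logarithmic in their number is enough.

The situation changes when questions depend on earlier answers. The wrapper of Hassidim et al. (2020) answers $r$ adaptive queries with sketches of size $\tilde O(\sqrt r)$. Ahmadian and Cohen (2024) showed that no estimator does better on the known sketches, and they asked about all composable ones. Cohen et al. (2026) settled this for union-composable and for linear maps.

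These attacks use two restrictions on the defender: one structured map is applied to all inputs, and the responder sees a query only through that map. A system that is worried about adaptivity need not accept either restriction. It can use different randomness for different sets, rotate its hash functions, compress the sets jointly, and read and remember the queries. Such freedom can help enormously. For a *single* set that changes by insertions and deletions, Gribelyuk et al. (2026b) obtained robust distinct counting in polylogarithmic space, which linear sketches cannot do. So the question behind the work of Ahmadian and Cohen remained open: can a tailored design escape the quadratic barrier?

### Contributions and Overview

We allow an arbitrary summary of a collection $V_1,\dots,V_m\subseteq[N]$ that uses $k$ bits per set on average. A query of *arity* $d$ specifies $d$ stored sets and an explicit set $P$ of keys, and asks for the cardinality of their union. Section 3 gives the formal model.

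**Theorem 1.1 (Main result).** *Fix $d\ge2$ and $0<\epsilon\le2^{-d-4}$. Let $r$ be sufficiently large, $N\ge\sqrt r$ and $m\ge r^{1+1/(2d)}$. The least number of bits per set with which $r$ adaptive queries of arity $d$ can be answered with relative error $\epsilon$ is*
$$\Omega\big(r^{\frac{d-1}{2d}}\big)\qquad\text{and}\qquad O\big(r^{\frac{d-1}{2d}}\,\mathrm{polylog}(mNr)\big).$$

- In Section 4 we attack *every* summary with $O_d(k^{2+2/(d-1)})$ queries. The attack forces errors on 40% of the queries in expectation. The stored sets are uniformly random and never change. As $d$ grows the exponent tends to $2$, so the quadratic barrier belongs to the estimation problem itself.

- In Section 5 we give a sketch that matches the attack for every $d$. Each set is sketched separately, queries take polynomial time, and sets may be reused in any pattern. To our knowledge, this is the first improvement on the $\tilde O(\sqrt r)$ bound for arbitrary queries of arity $d\ge2$.

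- In Section 6 we treat unions of arbitrarily many stored sets, with no explicit part. The optimal number of bits per set lies between $\min(r,m)^{1/2-\delta}$ and $\tilde O(\min(r,m)^{1/2})$, where $\delta\to0$ as $\epsilon\to0$.

The two sides of Theorem 1.1 meet at the same threshold. Answering $r$ adaptive queries calls for a sample of about $\sqrt r$ keys. Suppose each set records its membership bits on its own random $\theta$ fraction of this sample. Then $d$ sets have a recorded key in common once $\theta^d\sqrt r\approx1$, at a cost of $\theta\sqrt r=r^{(d-1)/(2d)}$ bits per set. The attack shows that no encoding improves on this count. The sketch shows that these very small overlaps can be protected against adaptive reuse.

## 2 Related Work

Ahmadian and Cohen (2024) gave an attack of size $\tilde O(k^2)$ on MinHash sketches with arbitrary estimators. Gribelyuk et al. (2024) gave polynomial attacks on linear $\ell_0$ sketches. The strongest result, by Cohen et al. (2026), is an $O(k^2)$ attack on all union-composable and linear maps. That attack handles larger relative errors than ours, but it is specific to those classes. On the positive side, Blanc (2023) obtained the quadratic guarantee by subsampling, and Cohen, Singhal and Stemmer (2025) went beyond it when each key takes part in few queries. Summaries that are accurate on all $2^m$ unions at once, for which $\tilde O(m^2)$ bits suffice, are studied by Chierichetti et al. (2026).

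The closest lower bound for unstructured summaries is due to Dinur et al. (2023). Assuming one-way functions, they show that efficient mechanisms for general statistical queries need $\Omega(\sqrt r)$ space. Their queries perform decryption, which a union cannot do. Kaplan, Mansour, Nissim and Stemmer (2021) used bounded-storage cryptography to separate adaptive from oblivious streaming on a problem built for that purpose.

Our attack follows the plan of encrypting an interactive fingerprinting code (Hardt and Ullman, 2014; Steinke and Ullman, 2015). The pads are parities of a few stored bits, as in Maurer (1992), and we bound their bias by hypercontractivity, as in Ben-Aroya et al. (2008). We take the mixture of tests and probes from Cohen et al. (2026), and Lemma A.3 is an information-theoretic analogue of their random base set argument. Cohen and Stemmer (2026) also analyze an attack through an online learning potential.

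Our sketch checks the predictions of a learner, as in private multiplicative weights (Hardt and Rothblum, 2010) and the recursive framework of Gribelyuk et al. (2026a,b). Retiring the data that took part in a positive threshold test goes back to Kaplan, Mansour and Stemmer (2021). The new ingredients are a monotonicity argument that lets a *fixed* subsample act like a fresh one, and a system of learners that spreads its mistakes over the stored sets.

## 3 Preliminaries

**Definition 3.1 (Summary scheme).** A scheme of *size* $k$ draws randomness $\rho$ and maps a collection $V_1,\dots,V_m\subseteq[N]$ to a string $\sigma$ of $\lfloor mk\rfloor$ bits. The *query response* (QR) algorithm receives $\rho$ and $\sigma$. It then receives queries $(Q,P)$, with $Q\subseteq[m]$ and $P\subseteq[N]$, and estimates
$$\Big|\,P\cup\bigcup_{a\in Q}V_a\Big|.$$
The *arity* of the query is $|Q|$. QR has unlimited time and memory.

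The *attacker* knows the collection and sees the estimates, but it does not see $\rho$ or $\sigma$. A scheme *answers $r$ adaptive queries with relative error $\epsilon$* if, for every collection and every attacker, all $r$ estimates have relative error at most $\epsilon$ with probability at least $2/3$. As in prior work, $\rho$ does not count toward the size. The notation $\tilde O$ hides a polynomial in $1/\epsilon$ and $\log(mNr)$, whose degree may depend on $d$.

We use three known results.

**Fact 3.2 (Bassily et al., 2021).** Let a distribution on a finite set $X$ be given by i.i.d. samples. With probability $1-\beta$, the means of $r$ adaptively chosen functions $X\to[-1,1]$ can all be estimated to within $\alpha$:

1. from $\sqrt r\cdot\mathrm{poly}(\alpha^{-1}\log(r/\beta))$ samples, by adding noise to the empirical means;
2. from $\sqrt{\log|X|}\cdot\mathrm{poly}(\alpha^{-1}\log(r\log|X|/\beta))$ samples, in time polynomial in $|X|$ and the sample size per query.

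**Fact 3.3 (Hypercontractivity; O'Donnell, 2014, Theorem 9.21).** If $h:\{\pm1\}^m\to\mathbb R$ has degree at most $d$ and $p\ge2$, then $\|h\|_p\le(p-1)^{d/2}\|h\|_2$.

**Fact 3.4 (Harris, 1960).** Under a product measure on $\{0,1\}^m$, if $g$ is nondecreasing and $h$ is nonincreasing, then $\mathsf E[gh]\le\mathsf E[g]\,\mathsf E[h]$.

### 3.1 From cardinalities to products

Let $\Omega$ be a finite probability space with functions $Y_1,\dots,Y_m:\Omega\to\{0,1\}$. We write $Y_Q=\prod_{a\in Q}Y_a$, and we use the same notation for other $0/1$ vectors. A *product query* is a pair $(Q,f)$ with $f:\Omega\to[-1,1]$. Its value is $\mathsf E[fY_Q]$.

For each scale $A\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$, let $\omega\subseteq[N]$ contain each key independently with probability $1-e^{-1/A}$. Put $Y_a(\omega)=\mathbf 1[\omega\cap V_a=\emptyset]$ and $f(\omega)=\mathbf 1[\omega\cap P=\emptyset]$. If the union has cardinality $c$, then $\mathsf E[fY_Q]=e^{-c/A}$.

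**Lemma 3.5.** *For $\epsilon\le1$, estimates of $e^{-c/A}$ with additive error $\alpha=\epsilon/22$ at all scales determine $c$ with relative error $\epsilon$.*

*Proof.* Output any integer in $[0,N]$ that is consistent with all the estimates. Suppose $c<c'$ are both consistent, and take the scale $A\in[c',2c')$. Then
$$2\alpha\ge e^{-c/A}-e^{-c'/A}\ge\frac{c'-c}{2ec'}.$$
Hence $c'-c\le\epsilon c'/2$. This gives $c\ge c'/2$ and $c'-c\le\epsilon c$. ∎

## 4 Attack on Arbitrary Summaries

Fix $d\ge2$ and $k\ge1$, and set
$$n=\big\lceil(10^6d\,2^dk)^{d/(d-1)}\big\rceil,\qquad r=10^4n^2,\qquad u=n2^{-d},\qquad\kappa=8/u.$$
The collection consists of $m$ independent uniform subsets of $[2n]$. Key $i$ has a *row* $y_i\in\{\pm1\}^m$, where $y_{i,a}=-1$ means $i\in V_a$. Let $\chi_Q(y_i)=\prod_{a\in Q}y_{i,a}$.

> **Algorithm 1: Attacker**
>
> Choose a uniform set $G\subset[2n]$ of $n$ keys. Set $w_i\gets1$ for $i\in G$. Repeat $r$ times:
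>
> 1. Choose a uniform $Q\subseteq[m]$ with $|Q|=d$.
> 2. With probability $1/10$ the step is a *probe*, and $q$ is uniform in $[-\frac12,\frac12]$. Otherwise it is a *test*, and $q$ is uniform in $\{-\frac12,\frac12\}$.
> 3. Independently for $i\in G$, draw $b_i\in\{\pm1\}$ with mean $qw_i$. Set $c_i\gets b_i\chi_Q(y_i)$.
> 4. Send $(Q,P)$, where $P=[2n]\setminus\{i\in G:c_i=1\}$. Set $Z\gets1$ if the estimate is below $2n-u/2$, and $Z\gets-1$ otherwise.
> 5. For $i\in G$, compute the score and update the weight:
> $$g_i\gets5\cdot\mathbf 1[\text{probe}]\cdot Z\,\frac{b_i-qw_i}{1-q^2w_i^2},\qquad w_i\gets\mathrm{clip}_{[0,1]}\Big(w_i-\frac{g_i-\kappa}{2\sqrt r}\Big).$$

**Theorem 4.1 (Utility of Algorithm 1).** *Let $m\ge4n^3/k$. For every scheme of size $k$, the expected fraction of queries of Algorithm 1 that are answered with relative error greater than $2^{-d-4}$ is at least $0.4$.*

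The attack has size $r=2^{O(d)}k^{2+2/(d-1)}$, and it applies once $m\ge2^{O(d)}k^{2+3/(d-1)}$. By averaging, there is a fixed collection on which an error occurs with probability at least $0.4>1/3$. Taking $k=c_dr^{(d-1)/(2d)}$ with a small constant $c_d$ gives the lower bound of Theorem 1.1.

**Remark 4.2 (Scope).** QR can simulate any later processing of the stored sketches and of $P$. The theorem therefore covers randomized and order-dependent merges, maps that change with time, and re-encoding of old sketches. It also covers any streaming algorithm that reads the pairs $(a,i)$ with $i\in V_a$, since its final memory state is a summary.

**Analysis Highlights.** The proof is in Appendix A. A key that avoids all $d$ stored sets has $\chi_Q(y_i)=1$, so $c_i=b_i$ for that key. The union therefore misses about $u(1+q)/2$ keys, and an accurate answer reveals the sign of $q$. QR, however, sees each $b_i$ only under the pad $\chi_Q(y_i)$.

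The pads need not be jointly hidden. For example, one bit per set reveals the product of the pads of all $2n$ keys. We show instead that for most keys in a random half $G$, the pad is nearly unbiased given the summary and all the other rows in $G$. These keys contribute almost nothing to the scores. The weight update is online gradient descent (Zinkevich, 2003), so it does nearly as well as giving weight zero to the remaining keys from the start. The weights replace the mask of Ahmadian and Cohen.

## 5 A Matching Sketch for Bounded Arity

**Theorem 5.1.** *For every fixed $d\ge1$ and every $\epsilon\in(0,1]$, there is a scheme of size $\tilde O(r^{(d-1)/(2d)})$ that answers $r$ adaptive queries of arity at most $d$ with relative error $\epsilon$. The sketch of $V_a$ depends only on $V_a$, $a$ and $\rho$, and QR runs in polynomial time.*

We work with product queries. A *sampling algorithm* draws points from $\Omega$ and selects some of them for each index $a$, independently of $Y$. It stores $Y_a$ on the points selected for $a$. For a query $(Q,f)$ it receives $Q$ and the values of $f$ on its points. The attacker knows $\Omega$ and $Y$ and sees only the answers.

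**Theorem 5.2 (Utility of Algorithm 3).** *Fix $d\ge0$ and let $\alpha,\beta\in(0,\frac12)$. There is a sampling algorithm that, with probability $1-\beta$, answers $r$ adaptive product queries of arity at most $d$ to within $\alpha$. It draws at most $p\sqrt r$ points and stores at most $p\,r^{(d-1)/(2d)}$ bits per index (none if $d=0$), where $p=(\alpha^{-1}\log(mr/\beta))^{O_d(1)}$.*

Theorem 5.1 follows from Lemma 3.5 by running an independent instance at each scale, with $\beta=1/(3\log_2N+6)$. For each instance, the others count as part of the attacker.

The case $d=0$ is Fact 3.2(1). For $d\ge1$, take a large constant $C_d$ and set
$$L=\Big\lceil C_d\log\frac{mr}{\alpha\beta}\Big\rceil,\quad\Lambda=\frac{16}{\alpha^2},\quad W=2^{d+1}\Lambda+1,\quad B=\lceil LW\rceil+1,\quad R=2r(B+1),$$
$$\theta=R^{-1/(2d)},\quad\gamma=\frac1{30\cdot2^dB},\quad\lambda=\gamma\theta^d,\quad J=\lceil L/\lambda\rceil,\quad M=\frac{8\cdot2^dB}{\alpha}.$$

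### 5.1 Checking a prediction

A *check* is a triple $(Q,f,\pi)$ with $|Q|=d$ and $\pi\in\mathbb R$. It is answered *correctly* if an alarm is raised when $\mathsf E[fY_Q]\ge\pi+\alpha$, and none is raised when $\mathsf E[fY_Q]\le\pi+\alpha/2$.

> **Algorithm 2: Checker**
>
> *Storage.* Each copy $j\in[J]$ draws $\lceil L/\alpha^2\rceil$ points from $\Omega$ and independent bits $\xi_{j,a}\sim\mathsf{Bern}[\theta]$ for $a\in[m]$. If $\xi_{j,a}=1$, store $Y_a$ on the points of copy $j$.
>
> *On a check $(Q,f,\pi)$:*
>
> 1. Copy $j$ is *available* if, for every $a\in Q$, we have $\xi_{j,a}=1$ and the pair $(j,a)$ is not retired. *Consult* each available copy independently with probability $\gamma$.
> 2. A consulted copy *votes* if its empirical mean of $fY_Q$ exceeds $\pi+3\alpha/4$.
> 3. Raise an alarm if the number of votes plus fresh $\mathsf{Lap}[1]$ noise exceeds $\lambda J/16$.
> 4. On an alarm, retire $(j,a)$ for every consulted $j$ and every $a\in Q$.

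Alarms use up stored data, so they must not concentrate on a few sets. For $T\subseteq[m]$ with $1\le|T|\le d$, define
$$\mathrm{load}(T)=\theta^{d-|T|}\cdot\#\{\text{alarms so far on checks with }Q\supseteq T\}.$$

**Lemma 5.3 (Utility of Algorithm 2).** *For any $R$ adaptive checks, with probability at least $1-\beta/3$, every check that is issued while all loads are at most $B$ is answered correctly.*

### 5.2 Producing the predictions

Extend $\Omega$ to $\Omega'=\Omega\times\{0,1\}^m$ by independent bits $\zeta_a\sim\mathsf{Bern}[\theta]$, and regard each $Y_a$ as a function on $\Omega'$. For each nonempty $T$ with $|T|\le d$ we keep a hypothesis $h_T:\Omega'\to\mathbb R$, initially zero. It stands in for $Y_T$ and so lowers the arity of a query.

> **Algorithm 3: Query response for arity $d$**
>
> *Storage.* Set up the checker on $\Omega$. Independently, set up an *inner* algorithm on $\Omega'$ for $R$ queries of arity at most $d-1$, with accuracy $\alpha/(8M)$ and failure probability $\beta/3$. For each inner point $(\omega,\zeta)$, also store $Y_a(\omega)$ whenever $\zeta_a=1$.
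>
> *On a query $(Q,f)$:* if $|Q|<d$, pass it to the inner algorithm. Otherwise repeat:
>
> 1. Let $T$ be a nonempty subset of $Q$ of maximum load.
> 2. Ask the inner algorithm the query $\big(Q\setminus T,\ f\cdot\mathrm{clip}_{[-M,M]}(h_T)/M\big)$. Let $\pi$ be $M$ times its answer.
> 3. Run the checks $(Q,sf,s\pi)$ for $s=1,-1$, stopping at the first alarm. If there is no alarm, return $\pi$.
> 4. If sign $s$ raised an alarm, *charge* it to $T$ and set $h_T\gets h_T+s\frac\alpha4\,f\,Y_{Q\setminus T}\,\zeta_{Q\setminus T}$.
>
> Give up if more than $R$ checks or $R$ inner queries would be needed.

The update in step 4 involves only $f$ and the products $\zeta_aY_a$. So $h_T$ can be maintained on the inner points from the stored bits.

**Proof Overview.** The details are in Appendix B. The subsamples $\xi_j$ are drawn once, and an attacker might hope to learn them by reusing stored sets. But every observation about copy $j$ is of one of two kinds. Either it makes ones in $\xi_j$ less likely, or it exposes entries that are retired at once. By Fact 3.4, the copy is then consulted with conditional probability at most $\lambda\le R^{-1/2}$ at every step. This keeps it accurate for $R$ checks.

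It remains to bound the loads. Each hypothesis can absorb only a limited number of charges. Charging the most loaded subset then keeps all loads polylogarithmic. The same bound controls the variance of $h_T$, which is what the recursion needs.

**Remark 5.4 (Working memory).** There are $\tilde O(r)$ alarms, and each changes $\tilde O(\sqrt r)$ stored values. Apart from $\rho$ and the sketches, QR thus keeps $\tilde O(r^{3/2})$ numbers between queries. In the range of Theorem 1.1 this is $\tilde O(mk)$.

## 6 Unions of Arbitrarily Many Sets

Call a query *plain* if $P=\emptyset$. Its arity is unrestricted.

**Corollary 6.1.**

1. *For every $\epsilon\in(0,1]$, size $\tilde O(\sqrt{\min(r,m)})$ suffices for $r$ adaptive plain queries.*
2. *For every $\delta\in(0,\frac12)$ there is $\epsilon=2^{-O(1/\delta)}$ such that, for $N\ge m$ and $\min(r,m)$ sufficiently large, size $\Omega_\delta(\min(r,m)^{1/2-\delta})$ is necessary.*

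*Proof.* (1) At each scale of Section 3.1, a plain query asks for the mean of a function of $(Y_1(\omega),\dots,Y_m(\omega))\in\{0,1\}^m$. A sample of this vector costs one bit per set. Apply Fact 3.2 and Lemma 3.5.

(2) We may assume $k\ge1$. Use $\lceil m/2\rceil$ random sets and apply Theorem 4.1 with size $2k$. Use the remaining indices for the $2n$ singletons and for empty sets. Each $P$ is a union of singletons, so all queries become plain. The conditions on the number of sets and the number of queries hold if $k\le c_d\min(r,m)^{(d-1)/(2d+1)}$. The exponent equals $\frac12-\frac3{4d+2}$, so $d=\lceil1/\delta\rceil$ suffices. ∎

## 7 Conclusion

Giving up composability does not remove the polynomial cost of adaptivity for a collection of sets. At arity $d$ it raises the number of supported queries from $k^2$ to $k^{2+2/(d-1)}$, up to logarithmic factors, and no summary does better.

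Our attack requires relative error $2^{-d-4}$. It does not cover the factor-two threshold problem of Ahmadian and Cohen, and the optimal exponent for a fixed $\epsilon$ and unbounded arity remains open. It would also be interesting to know what an attacker can achieve without knowing the stored sets.

## References

- S. Ahmadian and E. Cohen. Unmasking vulnerabilities: Cardinality sketches under adaptive inputs. *ICML*, 2024.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *SIAM J. Comput.*, 50(3), 2021.
- A. Ben-Aroya, O. Regev, and R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. *FOCS*, 2008.
- G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023.
- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, and A. Tomkins. Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182, 2026.
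- E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 55, 1997.
- E. Cohen, J. Nelson, T. Sarlós, M. Singhal, and U. Stemmer. One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches. *SODA*, 2026. We refer to the revised version of arXiv:2411.06370.
- E. Cohen, M. Singhal, and U. Stemmer. Breaking the quadratic barrier: Robust cardinality sketches for adaptive queries. arXiv:2502.05723, 2025.
- E. Cohen and U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.
- I. Dinur, U. Stemmer, D. P. Woodruff, and S. Zhou. On differential privacy and adaptive data analysis with bounded space. arXiv:2302.05707, 2023.
- P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *JCSS*, 31, 1985.
- E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. A strong separation for adversarially robust $\ell_0$ estimation for linear sketches. *FOCS*, 2024.
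- E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854, 2026a.
- E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. Adversarial robustness for small frequency moments and a weak equivalence theorem for turnstile streams. arXiv:2607.06312, 2026b.
- M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.
- A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. *NeurIPS*, 2020.
- H. Kaplan, Y. Mansour, K. Nissim, and U. Stemmer. Separating adaptive streaming from oblivious streaming. arXiv:2101.10836, 2021.
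- H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.
- U. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *J. Cryptology*, 5, 1992.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Analysis of the Attack

We prove Theorem 4.1. Fix $\rho$ and all coins of QR. Then $\sigma$ is a function of the rows, and each estimate is a function of $\sigma$ and the queries so far. A subscript $t$ refers to step $t$, and $w_t$ is the weight vector at the start of that step. Sums over $i$ range over $G$. Note that $u\ge10^6$.

### A.1 Scores and errors

For $v\in[-\frac12,\frac12]^G$, let $\Psi_t(v)$ be the expectation of $Z_t$ when the signs $c_{t,i}$ are independent with means $v_i$. The function $\Psi_t$ is multilinear. It is determined by $G$, $\sigma$, the earlier queries and $Q_t$. We have
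$$\partial_i\Psi_t(v)=\mathsf E\Big[Z_t\frac{c_{t,i}-v_i}{1-v_i^2}\Big],\qquad\sum_i\big(\partial_i\Psi_t(v)\big)^2\le\frac43.\tag{1}$$
The second statement is Bessel's inequality for the orthonormal variables $(c_{t,i}-v_i)/\sqrt{1-v_i^2}$.

Let $x_{t,i}=\chi_{Q_t}(y_i)$ be the pad of key $i$. In the attack the means are $v_i(q)=q\,w_{t,i}x_{t,i}$, and $b_{t,i}-qw_{t,i}=x_{t,i}(c_{t,i}-v_i(q))$. Put $D_{t,i}(q)=\partial_i\Psi_t(v(q))$. By multilinearity, $D_{t,i}(q)$ does not involve $x_{t,i}$.

Let $\mathcal F_t$ consist of the collection and the execution up to and including the choice of $Q_t$. By (1),
$$\mathsf E[g_{t,i}\mid\mathcal F_t]=\frac12\int_{-1/2}^{1/2}x_{t,i}D_{t,i}(q)\,dq.\tag{2}$$
Define the loss
$$\ell_t(w)=\sum_iw_ig_{t,i}+\kappa\sum_i(1-w_i).$$

**Lemma A.1 (Small loss forces errors).** *Given that step $t$ is a test, its estimate has relative error greater than $2^{-d-4}$ with probability at least $0.49-\frac12\mathsf E[\ell_t(w_t)]$.*

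*Proof.* Let $A_t=\frac12\big(\Psi_t(v(\frac12))-\Psi_t(v(-\frac12))\big)$ and $\delta_t=\sum_i(1-w_{t,i})$. By (2) and the chain rule,
$$\mathsf E[\ell_t(w_t)]=\mathsf E[A_t]+\kappa\,\mathsf E[\delta_t].$$
The type of the step is independent of $\mathcal F_t$. In a test, $Z_t\ne\operatorname{sign}(q)$ with probability $(1-\mathsf E[A_t])/2$.

Let $G'$ be the set of keys of $G$ outside $\bigcup_{a\in Q_t}V_a$. Since $Q_t$ and $G$ are independent of the collection, $|G'|\sim\mathsf{Binom}(n,2^{-d})$. The union misses exactly $X=|\{i\in G':b_{t,i}=1\}|$ keys, and
$$X-u\frac{1+q}2=\big(X-\mathsf E[X\mid\mathcal F_t,q]\big)+\frac{1+q}2\big(|G'|-u\big)-\frac q2\sum_{i\in G'}(1-w_{t,i}).$$
The first two terms are uncorrelated, with second moments at most $u/4$ and $9u/16$. By Chebyshev's inequality, their sum exceeds $u/16$ in absolute value with probability at most $256/u\le0.01$. The third term has absolute value at most $u/16$ unless $\delta_t>u/4$. By Markov's inequality, that event has probability at most $\frac12\kappa\,\mathsf E[\delta_t]$.

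Outside these two events, $X\ge5u/8$ if $q=\frac12$, and $u/8\le X\le3u/8$ if $q=-\frac12$. Then $Z_t\ne\operatorname{sign}(q)$ means an additive error of at least $u/8$ on a cardinality smaller than $2n=2^{d+1}u$. Subtracting the two failure probabilities proves the lemma. ∎

**Lemma A.2 (Regret).** *For every random vector $w^*\in[0,1]^G$,*
$$\frac1r\sum_t\mathsf E[\ell_t(w_t)-\ell_t(w^*)]\le0.02.$$

*Proof.* Let $\eta=1/(2\sqrt r)$. Clipping does not increase the distance to $w_i^*$. Expanding $(w_{t+1,i}-w_i^*)^2$ and telescoping gives, in every execution,
$$\sum_t(w_{t,i}-w_i^*)(g_{t,i}-\kappa)\le\frac1{2\eta}+\frac\eta2\sum_t(g_{t,i}-\kappa)^2.$$
We have $\mathsf E[g_{t,i}^2]\le25\cdot\frac1{10}\cdot\frac43$, so $\mathsf E[(g_{t,i}-\kappa)^2]\le4$. The right side thus has expectation at most $2\sqrt r$. Sum over $i$ and use $2n/\sqrt r=0.02$. ∎

### A.2 Heavy and light keys

Set $\Delta=800\cdot2^dkm/n$. The hypothesis on $m$ gives $\Delta\ge r$ and $m\ge n$.

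For $i\in G$, let $p_i$ be the conditional distribution of $y_i$ given $(G,\sigma,y_{G\setminus i})$. Call $i$ *heavy* if $p_i(y_i)>2^{\Delta-m}$, and *light* otherwise. Let $w_i^*$ indicate that $i$ is light. This vector is determined before the first query.

**Lemma A.3 (Few heavy keys).** $\kappa\,\mathsf E\sum_i(1-w_i^*)\le0.02$.

*Proof.* For an ordering $i_1,\dots,i_{2n}$ of the keys, independence of the rows gives
$$I(y_{i_j};\sigma\mid y_{i_1},\dots,y_{i_{j-1}})=I(y_{i_j};\sigma,y_{i_1},\dots,y_{i_{j-1}}).$$
Let $I_j$ be the average of this mutual information, in bits, over all orderings. The right side shows that $I_j$ is nondecreasing in $j$. The left side and the chain rule give $\sum_jI_j\le mk$. Therefore
$$\mathsf E_G\sum_iI(y_i;\sigma\mid y_{G\setminus i})=nI_n\le\sum_{j>n}I_j\le mk.$$

For fixed $G$, the variable $\log_2(2^mp_i(y_i))$ has mean $I(y_i;\sigma\mid y_{G\setminus i})$. Its negative part has mean at most $1$, because $z\log_2(1/z)\le1$ on $(0,1]$. Apply Markov's inequality to its positive part. The expected number of heavy keys is at most $(mk+n)/\Delta\le2mk/\Delta=0.02/\kappa$. ∎

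The next lemma is the standard level-$d$ inequality.

**Lemma A.4 (Bias of a random parity).** *Let $K\ge2$. Let $\nu$ be a nonnegative measure on $\{\pm1\}^m$ with total mass at most $1$ and all point masses at most $2^{K-m}$. Put $\hat\nu(Q)=\sum_z\nu(z)\chi_Q(z)$. For a uniform $Q$ of size $d$,*
$$\mathsf E_Q[\hat\nu(Q)^2]\le4(dK/m)^d.$$

*Proof.* Let $\varphi=2^m\nu$ and $h=\sum_{|Q|=d}\hat\nu(Q)\chi_Q$. Since $\|\varphi\|_1\le1$ and $\|\varphi\|_\infty\le2^K$, we have $\|\varphi\|_{K/(K-1)}\le2$. By Hölder's inequality and Fact 3.3,
$$\|h\|_2^2=\mathsf E[\varphi h]\le2\|h\|_K\le2K^{d/2}\|h\|_2.$$
So $\sum_{|Q|=d}\hat\nu(Q)^2\le4K^d$. Divide by $\binom md\ge(m/d)^d$. ∎

**Lemma A.5 (Light keys gain little score).** *For every $t$, we have $\mathsf E\sum_iw_i^*g_{t,i}\le0.01$.*

*Proof.* Fix $G$. Let $\mathcal H_i$ consist of:

- the summary $\sigma$ and the rows $y_{G\setminus i}$;
- the sets $Q_1,\dots,Q_t$ and the attacker's other coins from steps before $t$;
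- the earlier pads $x_{1,i},\dots,x_{t-1,i}$.

The attacker uses the collection only through the pads of keys in $G$. Hence $\mathcal H_i$ determines the earlier queries and answers, the weights $w_t$, the function $\Psi_t$, and the pads $x_{t,j}$ for $j\ne i$. It therefore determines $D_{t,i}(q)$ for every $q$.

Put $\beta_i=\mathsf E[w_i^*x_{t,i}\mid\mathcal H_i]$. By (2), Cauchy–Schwarz and (1),
$$\mathsf E\sum_iw_i^*g_{t,i}=\frac12\int_{-1/2}^{1/2}\mathsf E\sum_i\beta_iD_{t,i}(q)\,dq\le\Big(\sum_i\mathsf E[\beta_i^2]\Big)^{1/2}.\tag{3}$$

The sets $Q_1,\dots,Q_t$ and the coins are independent of the collection. So given $\mathcal H_i$, the row $y_i$ has distribution $p_i$ conditioned on the set $C$ of rows that agree with the earlier pads. Thus $\beta_i=\hat\nu(Q_t)$, where
$$\nu(z)=\frac{p_i(z)}{p_i(C)}\,\mathbf 1[z\in C]\;\mathbf 1[p_i(z)\le2^{\Delta-m}].$$
This measure is independent of $Q_t$.

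There are fewer than $2^r$ possible pad sequences, so $p_i(C)<2^{-2r}$ with probability at most $2^{-r}$. Otherwise Lemma A.4 applies with $K=3\Delta\ge\Delta+2r$. By the choice of $n$,
$$\sum_i\mathsf E[\beta_i^2]\le n2^{-r}+4n^{1-d}(2400\,d\,2^dk)^d\le n2^{-r}+4(0.0024)^d\le10^{-4}.$$
Substitute this in (3). ∎

*Proof of Theorem 4.1.* Lemmas A.3 and A.5 give $\mathsf E[\ell_t(w^*)]\le0.03$ for every $t$. By Lemma A.2, the average of $\mathsf E[\ell_t(w_t)]$ is at most $0.05$. Each step is a test with probability $0.9$. By Lemma A.1, the expected fraction of errors is at least $0.9\,(0.49-0.025)>0.4$. ∎

## B Analysis of the Sketch

Write $Q_t$ for the index set of check $t$. Suppose all loads are at most $B$, and let $Q^*$ be any set of $d$ indices. Grouping the alarms by $T=Q_t\cap Q^*$ gives
$$\sum_{\text{alarms }t:\ Q_t\cap Q^*\ne\emptyset}\theta^{|Q_t\setminus Q^*|}\ \le\sum_{\emptyset\ne T\subseteq Q^*}\mathrm{load}(T)\ \le\ 2^dB.\tag{4}$$

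### B.1 Analysis of the checker

Draw in advance a consultation coin for every copy and every check. Fix a copy $j$. Let $\mathcal E_j$ consist of the attacker's coins, the points of all copies, and the vectors $\xi_{j'}$ and consultation coins of all copies $j'\ne j$.

Given $\mathcal E_j$, the outcomes of the checks before $t$ determine check $t$ and the votes of the other copies. They also determine whether $j$ would vote if consulted. Let $p_t$ be the probability of an alarm when $j$ is not consulted, and $p'_t$ the probability when it is. A consultation adds zero or one vote, so
$$0<p_t\le p'_t\le e\,p_t,\qquad p'_t<1.\tag{5}$$

The *record* of $j$ before check $t$ lists the earlier outcomes and, for each alarm among them, whether $j$ was consulted.

**Lemma B.1 (A fixed subsample acts like a fresh one).** *Let $Q^*\subseteq[m]$ be fixed, possibly empty. Condition on $\mathcal E_j$, on the record of $j$ before check $t$, and on $\xi_{j,Q^*}=1$. Then $j$ is consulted in check $t$ with probability at most $\gamma\theta^{|Q_t\setminus Q^*|}$. If we also condition on an alarm in check $t$, the bound holds with an extra factor $e$.*

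*Proof.* Given $\mathcal E_j$, the record determines the set $S_\tau$ of indices $a$ for which $(j,a)$ is retired before check $\tau$, for each $\tau\le t$. Given also $\xi_j$, the copy is consulted in check $\tau$ with probability
$$\phi_\tau(\xi_j)=\gamma\,\xi_{j,Q_\tau}\,\mathbf 1[Q_\tau\cap S_\tau=\emptyset].$$
This is nondecreasing in $\xi_j$. The likelihood of the record, as a function of $\xi_j$, has one factor for each $\tau<t$:

| Entry of the record | Factor |
|---|---|
| no alarm | $1-p_\tau-\phi_\tau(\xi_j)(p'_\tau-p_\tau)$ |
| alarm, $j$ not consulted | $(1-\phi_\tau(\xi_j))\,p_\tau$ |
| alarm, $j$ consulted | $\phi_\tau(\xi_j)\,p'_\tau$ |

Factors of the first two kinds are nonnegative and nonincreasing in $\xi_j$. The factors of the third kind multiply to a constant times $\xi_{j,S_t}$.

The conditional distribution of $\xi_j$ is therefore obtained from its product prior by fixing the coordinates in $S_t\cup Q^*$ to $1$ and reweighting by a nonincreasing function. If $Q_t$ meets $S_t$, the copy is unavailable. Otherwise, by Fact 3.4, $\xi_{j,Q_t}=1$ has conditional probability at most $\theta^{|Q_t\setminus Q^*|}$. This proves the first claim.

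The second claim follows from Bayes' rule and (5), since an alarm has probability at least $p_t$. ∎

*Proof of Lemma 5.3.* We may assume that exactly $R$ checks are made.

*Every copy stays accurate.* Fix $j$, and compare the real process with a *null* process in which $j$ is never consulted. Given $\mathcal E_j$ and the earlier outcomes, the null alarm probability is $p_t$. The real one is $p_t+\bar\phi_t(p'_t-p_t)$, where $\bar\phi_t$ is the conditional probability that $j$ is consulted. Lemma B.1 with $Q^*=\emptyset$, averaged over records, gives $\bar\phi_t\le\lambda$.

Since $p'_t-p_t\le(e-1)p_t$ and $p'_t-p_t\le1-p_t$, the $\chi^2$-divergence of the real outcome from the null outcome is at most
$$\frac{\lambda^2(p'_t-p_t)^2}{p_t(1-p_t)}\le2\lambda^2\le\frac2R.$$
So the likelihood ratio of $\mathcal E_j$ together with the full outcome sequence has second moment at most $(1+2/R)^R\le e^2$ under the null process.

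In the null process, the checks are independent of the points of copy $j$. By Hoeffding's inequality, its empirical mean is off by at least $\alpha/4$ on some check with probability at most $2Re^{-L/32}$. By Cauchy–Schwarz, this event has real probability at most $e\sqrt{2R}\,e^{-L/64}$.

*Enough copies stay available.* Fix $Q^*$ of size $d$ and let $K=\{j:\xi_{j,Q^*}=1\}$. Since $J\theta^d\ge L$, we have $|K|\ge J\theta^d/2$ except with probability $e^{-L/8}$.

Call an alarm *relevant* if $Q_t\cap Q^*\ne\emptyset$ and all loads are still at most $B$ after it. For $j\in K$, let $X_{t,j}$ indicate that check $t$ is a relevant alarm in which $j$ was consulted. While all loads are at most $B$, at most $X=\sum_{t,j}X_{t,j}$ copies of $K$ are unavailable for $Q^*$.

Reveal $K$ and the attacker's coins first. Then, for each $t$ in turn, reveal the outcome of check $t$, followed by the variables $X_{t,j}$ one at a time. Everything revealed before $X_{t,j}$ is determined by $\mathcal E_j$, the record of $j$, the event $\xi_{j,Q^*}=1$, and the outcome of check $t$. By Lemma B.1, the conditional probability of $X_{t,j}=1$ is at most $e\gamma\theta^{|Q_t\setminus Q^*|}$ for a relevant alarm. It is zero otherwise.

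By (4), these bounds sum to at most $e\gamma2^dB|K|\le|K|/10$ in every execution. The running product of the terms $2^{X_{t,j}}e^{-(\text{bound for }t,j)}$ is a supermartingale, so $\mathsf E[2^X\mid K]\le e^{|K|/10}$. Hence
$$\Pr\big[X\ge|K|/2\ \big|\ K\big]\le e^{-|K|/5}.$$
Take a union bound over $Q^*$. Except with probability $2m^de^{-L/10}$, every check issued while the loads are at most $B$ has at least $J\theta^d/4$ available copies.

*The answers are correct.* With that many available copies, at least $\lambda J/8$ are consulted, except with probability $e^{-L/32}$. The noise has absolute value below $\lambda J/16$, except with probability $e^{-L/16}$.

Suppose none of the above failures occurs. If $\mathsf E[fY_Q]\ge\pi+\alpha$, every consulted copy votes and there is an alarm. If $\mathsf E[fY_Q]\le\pi+\alpha/2$, no copy votes and there is no alarm. The total failure probability is at most
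$$\big(eJ\sqrt{2R}+2m^d+2R\big)e^{-L/64}.$$
The prefactor is polynomial in $m$, $r$, $L$ and $1/\alpha$. So the bound is at most $\beta/3$ when $C_d$ is large. ∎

### B.2 Spreading the alarms

**Lemma B.2 (Load balancing).** *Consider at most $R$ alarms, each charged to a nonempty subset of its index set that has maximum load at that time. If each $T$ is charged at most $\Lambda\theta^{|T|-d}$ times, then all loads are at most $B$.*

*Proof.* The *height* of an alarm is the load of its charged set just before the alarm. Let $F_l$ count the alarms of height at least $lW$. Let $\mathcal T$ be the family of sets that are charged by some alarm of height at least $(l+1)W$.

The load of a set $T\in\mathcal T$ rose from $0$ to at least $(l+1)W$, in steps of size $\theta^{d-|T|}\le1$. At least $(W-1)\theta^{|T|-d}$ of these steps started from a load of at least $lW$. By the charging rule, each such step is an alarm counted in $F_l$.

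An alarm raises fewer than $2^d$ loads. Therefore
$$F_{l+1}\le\sum_{T\in\mathcal T}\Lambda\theta^{|T|-d}\le\frac{2^d\Lambda}{W-1}F_l=\frac{F_l}2.$$
For large $C_d$ we have $F_0\le R<2^L$, so $F_L=0$. A load thus increases only from a value below $LW$, and by at most $1$. ∎

### B.3 Proof of Theorem 5.2

We use induction on $d$. As functions on $\Omega'$, the hypotheses are determined by $Y$, the queries and the alarms. So everything outside the checker forms a valid attacker for the checker, and the same is true for the inner algorithm. With probability at least $1-2\beta/3$, the conclusion of Lemma 5.3 holds and all inner answers are accurate. Assume this event. Queries with $|Q|<d$ are then answered accurately.

Let $H_T(\omega)=\mathsf E_\zeta[h_T(\omega,\zeta)]$, and let $n_T$ be the number of alarms charged to $T$. We show that every iteration of the loop preserves the invariant
$$\mathsf E\big[(Y_T-H_T)^2\big]\le1-\frac{n_T\,\theta^{d-|T|}}{\Lambda}\qquad\text{for all }T.\tag{6}$$
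It holds initially. It implies $n_T\le\Lambda\theta^{|T|-d}$, so by Lemma B.2 all loads are at most $B$. Loads change only at the end of an iteration, so the checks of the next iteration are answered correctly.

*The prediction.* Consider an iteration on $(Q,f)$ that selects $T$. Let $t$ and $t'$ range over the alarms charged to $T$. By (4),
$$\mathsf E[h_T^2]\le\frac{\alpha^2}{16}\sum_{t,t'}\theta^{|(Q_t\cup Q_{t'})\setminus T|}=\frac1\Lambda\sum_t\theta^{d-|T|}\sum_{t'}\theta^{|Q_{t'}\setminus Q_t|}\le2^dB.$$
Clipping therefore changes $h_T$ by at most $2^dB/M=\alpha/8$ in $L_1$ norm. The error of the inner algorithm contributes another $\alpha/8$ to $\pi$. With $g=fY_{Q\setminus T}$, we obtain
$$\big|\pi-\mathsf E[H_T\,g]\big|\le\alpha/4.\tag{7}$$
The true value of the query is $\mu=\mathsf E[Y_T\,g]$. If neither check raises an alarm, then $|\mu-\pi|<\alpha$ and the returned answer is accurate.

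*The update.* If sign $s$ raises an alarm, then $s(\mu-\pi)>\alpha/2$. By (7),
$$s\,\mathsf E[(Y_T-H_T)g]\ge\alpha/4.$$
The update adds $s\eta g$ to $H_T$, where $\eta=\frac\alpha4\theta^{d-|T|}$. Since $|g|\le1$, the left side of (6) drops by at least
$$\frac{\eta\alpha}2-\eta^2\ge\frac{\eta\alpha}4=\frac{\theta^{d-|T|}}\Lambda.$$
So (6) is preserved.

*Termination.* An iteration that does not return raises $\mathrm{load}(Q)$ by $1$. Each query thus takes at most $B+1$ iterations. There are at most $R$ checks and at most $R$ inner queries, and the algorithm never gives up.

*Size.* In this paragraph $\tilde O$ hides factors of the form $p$ in the theorem. We have $R=\tilde O(r)$ and $M=\tilde O(1)$. The checker draws $J\lceil L/\alpha^2\rceil=\tilde O(\sqrt r)$ points, and by induction so does the inner algorithm.

Each index is stored on each checker copy, and on each inner point, with probability $\theta$. By Chernoff bounds, with probability at least $1-\beta/3$ this takes
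$$\tilde O(\theta\sqrt r)=\tilde O\big(r^{(d-1)/(2d)}\big)$$
bits for every index. We let the algorithm fail if this bound is exceeded, so that it always holds. By induction, the storage of the inner algorithm satisfies the same bound. The total failure probability is at most $\beta$. ∎
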